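# SMOOTHNESS THRESHOLDS FOR GENERIC KUHN-TUCKER CONDITIONS IN PARETO PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how smooth the data of a Pareto problem must be in order that, for almost every right-hand side, every local weak minimum satisfy the Kuhn-Tucker conditions, with no constraint qualification assumed. The problem has $p$ objectives, $m$ inequality constraints, $r$ equality constraints ($m+r\ge1$) and a polyhedral set constraint $Q$. We put $k=\dim Q-\max\{r,1\}+1$, the number of derivatives required by Sard's theorem, and assume $3\le p\le k-2$. For objectives and constraints of the same Hölder class, we prove that the critical order of smoothness lies between $(k+p)/2-1$ and $(k+p-1)/2$. It equals $(k+p)/2-1$ if $k\ge 7p-6$, and it equals $\frac14\big(k+p+\sqrt{(k+p)^2-16(p-1)}\big)$ if $k\le 3p-3$. If the objectives are only Hadamard differentiable with convex derivatives, the critical order for the constraints is $k-1$. With a general convex set constraint, the property can fail even for three linear objectives and one quadratic equation.

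**AMS Subject Classification:** 90C29, 90C46, 90C31, 58K05

**Key Words:** Pareto problems, Kuhn-Tucker conditions, constraint qualification, genericity, Sard's theorem

## 1. Introduction

A multiplier rule for a Pareto problem gives information about the objectives only if one of them has a nonzero multiplier. Giorgi, Jiménez and Novo [6] prove Fritz John conditions, in the form of a minimum principle, under weak differentiability assumptions and with inequality, equality and set constraints. They then compare several constraint qualifications that turn these into Kuhn-Tucker conditions. Such a qualification must be verified at each Pareto point, and these points are unknown and usually form a continuum. It is therefore natural to ask how much differentiability makes the verification unnecessary for almost all problems.

The classical answer is due to Spingarn and Rockafellar [12]. With $n$ variables, $r$ equations and constraints of class $C^k$, where $k=n-\max\{r,1\}+1$, Sard's theorem makes the active gradients independent for almost every right-hand side; see also [3, Theorem 2.7]. Examples of Whitney's type [14] show that no lower order guarantees independence. Later work treats semialgebraic constraints [3], generic smooth families [7], and Sard theorems for minima and selections of smooth functions [1].

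For one objective and inequality constraints, Clarke [4] obtained normality for almost every right-hand side without Sard's theorem. That result does not cover a whole Pareto set, because each of a continuum of scalarizations has its own exceptional set.

In this paper we study the critical order $s^*$ for the whole Pareto set: the infimum of the numbers $s$ such that, for all data of class $C^s$ and almost every right-hand side, every local weak minimum is a Kuhn-Tucker point. A polyhedral set constraint is allowed, and its dimension then replaces $n$. For $3\le p\le k-2$ objectives we prove
$$\frac{k+p}{2}-1\le s^*\le\frac{k+p-1}{2},$$
so each variable and each objective costs about half a derivative. We also find the exact values
$$s^*=\frac{k+p}2-1\quad(k\ge7p-6),\qquad s^*=\frac{k+p+\sqrt{(k+p)^2-16(p-1)}}4\quad(k\le3p-3).$$
For three objectives and one constraint, $s^*=2+\sqrt2$ in five variables and $s^*=50.5$ in one hundred variables. When the objectives belong to the nonsmooth class used in [6], the critical order for the constraints rises to $k-1$. Consequently, the result for smooth objectives cannot be obtained by showing that one of the usual constraint qualifications is generic.

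The proof places the abnormal points in a chain of minimal submanifolds, refining the decomposition of Morse [11]. It approximates these manifolds by Taylor polynomials in the manner of Yomdin [15]. The new step is to use Pareto optimality to compare critical values, which nearly doubles the exponent in Morse's estimate. One case also needs entropy at several scales, a familiar tool in fractal geometry (see [8]). The counterexamples build on Whitney's construction [14].

Section 2 fixes the notation and reduces the question to one equation. Section 3 proves the Kuhn-Tucker conditions. Section 4 gives the counterexamples and deduces the critical orders.

## 2. Notations and Preliminaries

Inequalities between vectors are understood componentwise, and $\mathbf 1=(1,\dots,1)$. A point $x\in M$ is a *local weak minimum* of $f$ on $M$ if no $x'\in M$ near $x$ satisfies $f(x')<f(x)$. The Hadamard derivative and subdifferential are
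$$df(x,w)=\lim_{(\lambda,w')\to(0^+,w)}\frac{f(x+\lambda w')-f(x)}{\lambda},\qquad \partial_Hf_i(x)=\{\xi:\langle\xi,\cdot\rangle\le df_i(x,\cdot)\}.$$
Objectives are always assumed to be Hadamard differentiable everywhere, with each $df_i(x,\cdot)$ convex. In particular, they are continuous.

For real $s\ge1$, a map is of class $C^s$ if it is of class $C^{\lfloor s\rfloor}$ and its derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$. For $0<s<1$, class $C^s$ means locally Hölder with exponent $s$. A *null* set is one of Lebesgue measure zero.

Let $Q\subset\mathbb R^n$ be a convex polyhedron, possibly without interior points. Its tangent cone at $x$ is $T(Q,x)$, with polar $T(Q,x)^*$. Given $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^r$ and $y=(y',y'')\in\mathbb R^m\times\mathbb R^r$, consider
$$(\mathrm{MP}_y)\qquad \operatorname{Min}\{f(x):\ g(x)\le y',\ h(x)=y'',\ x\in Q\}.$$
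Throughout the paper,
$$m+r\ge1,\qquad k=\dim Q-\max\{r,1\}+1,\qquad 3\le p\le k-2. \tag{2.1}$$

**Definition 2.1.** (a) A feasible point $x$ with active index set $J$ is a *Kuhn-Tucker point* if there are $\lambda\ge0$, $\lambda\ne0$, $\mu\ge0$ and $\nu$ such that
$$0\in\sum_{i=1}^p\lambda_i\partial_Hf_i(x)+\sum_{j\in J}\mu_j\nabla g_j(x)+\sum_{l=1}^r\nu_l\nabla h_l(x)+T(Q,x)^*.$$

(b) The *exceptional set* $\mathcal E$ consists of those $y$ for which some local weak minimum of $(\mathrm{MP}_y)$ is not a Kuhn-Tucker point.

(c) For fixed $Q,m,r,p$, the *critical order* $s^*$ is the infimum of the $s\ge1$ such that $\mathcal E$ is null for all $f,g,h$ of class $C^s$.

We put
$$s_0=\frac{k+p}2-1,\qquad s_1=\frac{k+p+\sqrt{(k+p)^2-16(p-1)}}4 .$$
The number $s_1$ is the only solution $s>1$ of
$$\frac{p-1}{s}+\frac{k-p}{2s-2}=1. \tag{2.2}$$
The left side decreases in $s$ and exceeds $1$ at $s_0$. Together with (2.1), this gives $\max\{p,(k+1)/2\}\le s_0<s_1$.

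We shall use the following known results.

**Proposition 2.2.** *(i) Let $G$ be a $C^s$ map from an open subset of $\mathbb R^d$ to $\mathbb R^l$, where $s\geq1$, and let $0\le j<\min\{d,l\}$. The image of $\{\operatorname{rank}\nabla G\le j\}$ has Hausdorff dimension at most $j+(d-j)/s$.*

*(ii) If $p\ge2$, $A\subset\mathbb R^p$ is bounded and $F:A\to\mathbb R$ satisfies $|F(t)-F(t')|\le C|t-t'|^p$, then $F(A)$ is null.*

*(iii) If the Hausdorff dimensions of compact sets $A_1,\dots,A_l\subset\mathbb R$ have sum greater than $1$, then $c_1A_1+\dots+c_lA_l$ has positive measure for almost every $c\in\mathbb R^l$.*

Part (i) is contained in Moreira's theorem [10]. In (ii), Whitney's extension theorem [13, Chapter VI] extends $F$ to a $C^{p-1,1}$ function that is critical on $A$, and Bates [2] proved that the critical values of such a function form a null set. Part (iii) combines the product inequality for dimension with the Marstrand-Mattila projection theorem [9, Chapters 8 and 9].

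**Definition 2.3.** A *reduced problem* consists of a Euclidean space $E$ with $\dim E\le k$, a subspace $L$, a vector $w\in E$, an open set $\Omega\subset E$, and maps $f:\Omega\to\mathbb R^p$, $\varphi:\Omega\to\mathbb R$. A point $x\in L\cap\Omega$ is *abnormal* if $\nabla\varphi(x)=0$, $df(x,w)<0$, and $x$ is a local weak minimum of $f$ on
$$\{x'\in \Omega\cap(L+\mathbb R_+w):\ \varphi(x')=\varphi(x)\}.$$
A subset of $\Omega$ is *large* if its image under $\varphi$ is not null.

If a countable union is large, then so is one of its members.

**Proposition 2.4.** *Let $g,h$ be of class $C^s$, with $2s>k+1$. If $\mathcal E$ is not null, there is a reduced problem whose set of abnormal points is large, whose function $\varphi$ is of class $C^s$, and whose objective is $f$ composed with a $C^s$ map.*

*Proof.* We may work in the affine hull of $Q$. At a feasible point $x$ that is not a Kuhn-Tucker point, there is $w$ with
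$$w\in T(Q,x),\quad\nabla g_J(x)w\le0,\quad\nabla h(x)w=0,\quad df(x,w)<0. \tag{2.3}$$
Otherwise, by the convex alternative theorem [5], some convex combination of the $df_i(x,\cdot)$ would be nonnegative on the polyhedral cone defined by the first three conditions. The convex sum rule and Farkas' lemma would then give the multipliers.

Fix an index set $J$ and a face $F$ of $Q$, and let $G=(g_J,h)$ have $l$ components. Let $X$ be the set of points $x\in\operatorname{ri}F$ that admit a solution of (2.3) and are local weak minima on
$$\{x'\in Q:\ g_J(x')\le g_J(x),\ h(x')=h(x)\}.$$
For some choice of $J$ and $F$, the set $G(X)$ is not null (for $l=0$, this means that $X\neq\emptyset$).

The set of points that fail to be weak minima within a given radius is the projection of a $\sigma$-compact set, and $df$ is a Borel function of $(x,w)$. Hence $X$ is analytic, and the images under $G$ of its relatively open subsets are measurable.

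Suppose that a subfamily $G'$ of the components of $G$ is a submersion on $F$ at $x$. Complete $G'$ and independent affine equations of $F$ to a $C^s$ chart. For a fixed value $c$ of $G'$, the set defined by $Q$ and the constraints in $G'$ is, after a translation of the chart, a polyhedral cone $L\times K$. Here $L$ corresponds to $F\cap\{G'=c\}$.

If we could take $G'=G$, the ray in the direction given by (2.3) would be feasible and would decrease $f$. Thus $l\ge1$, and $G|_F$ has rank less than $l$ on $X$. Also $\dim F\ge l$, since $G(X)$ is not null, and $\dim F-l+1\le k$.

By Proposition 2.2(i), the values at points of rank at most $l-2$ have dimension at most $l-2+(k+1)/s<l$. We may therefore restrict $X$ to one of countably many charts as above, in which $G=(G',\varphi)$ with $\varphi$ scalar. By Fubini's theorem there is $c$ such that $X_c=X\cap\{G'=c\}$ has non-null image under $\varphi$. Since $G'$ contains at least $\max\{r,1\}-1$ equality constraints, $\dim(L\times K)\le k$.

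Let $x\in X_c\subset L$, and let $w\in L\times K$ be given by (2.3). The form $\nabla\varphi(x)$ vanishes on $L$. It vanishes at $w$ as well, since otherwise $\varphi$ would be an inequality constraint and the ray in the direction $w$ would be feasible.

It even vanishes on the smallest face of $L\times K$ containing $w$. If it did not, that face would contain vectors $w^\pm$ arbitrarily near $w$ with $\pm\nabla\varphi(x)w^\pm>0$. As in [6, Theorem 2.7], for small $\lambda>0$ the segment $x+\lambda[w^-,w^+]$ would contain a point with $\varphi=\varphi(x)$ and $f<f(x)$, which is impossible.

We can therefore choose $w$ from a fixed countable set that is dense in every face. One such $w$ serves for a large subset of $X_c$, and we take $E=L+\mathbb Rw$. □

## 3. Kuhn-Tucker Conditions for Almost Every Right-Hand Side

In the three lemmas of this section, $s>p$ is not an integer and $N=\lfloor s\rfloor\ge3$. We are given a reduced problem with $\varphi$ of class $C^s$ whose set $X$ of abnormal points is large.

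After passing to a large subset of $X$ and rescaling $w$, there are an open ball $B$, with $X\subset B\subset\Omega$, and $\lambda_0>0$ such that, for every $x\in X$,
$$x'\in B\cap(L+\mathbb R_+w),\ \ f(x')<f(x)\ \Rightarrow\ \varphi(x')\ne\varphi(x), \tag{3.1}$$
$$f(x+\lambda w)\le f(x)-2\lambda\mathbf 1\qquad(0\le\lambda\le\lambda_0). \tag{3.2}$$

### A Chain of Minimal Submanifolds

Put $M_1=L\cap B$. For $j=2,\dots,N$, choose a $C^{s-j+1}$ submanifold $M_j$ of $M_{j-1}$, of least possible dimension, such that $X\cap M_j$ is large.

Let $Y$ be a large subset of $X\cap M_N$. When $f$ is of class $C^s$, choose $Y$ so that each $f|_{M_j}$ has constant rank $q_j$ on $Y$. Remove the points having a neighborhood in which $Y$ is not large. By Lindelöf's theorem the removed set is not large, so every nonempty relatively open subset of the new $Y$ is large.

Fix $x^*\in Y$. We work near $x^*$ and shrink $Y$ around $x^*$ whenever convenient.

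Choose $C^s$ coordinates on $M_1$, grouped in possibly empty blocks $x_1,\dots,x_N$, such that $x_{\ge j}=(x_j,\dots,x_N)$ restricts to coordinates on $M_j$. For $1\le i<N$, write the restriction of $x_i$ to $M_{i+1}$ as $\psi_i(x_{>i})$, and put
$$v_i=x_i-\psi_i(x_{>i}).$$
Then $\psi_i$ is of class $C^{s-i}$, the functions $(v_1,\dots,v_{N-1},x_N)$ are $C^1$ coordinates, and $M_j=\{v_1=\dots=v_{j-1}=0\}$.

For $2\le j\le N+1$, let $\mathcal I_j$ be the set of $C^{s-j+1}$ functions on $M_1$, near $x^*$, that vanish on $Y$. For $u\in\mathcal I_j$ with $j\le N$, let $u^\circ(x_{\ge j})$ be its restriction to $M_j$, regarded again as a function on $M_1$. Then
$$\text{the first partial derivatives of }u^\circ\text{ belong to }\mathcal I_{j+1}. \tag{3.3}$$
Indeed, if one of them were nonzero at a point of $Y$, a large subset of $Y$ would lie in a $C^{s-j+1}$ hypersurface of $M_j$, contrary to minimality.

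All components of $\nabla\varphi$, restricted to $M_1$, belong to $\mathcal I_2$. Only finitely many members of the $\mathcal I_j$ are needed below, so the constants in $O(\cdot)$ do not depend on the points or on the scales. Put
$$a_i=i+1\quad(1\le i<N),\qquad a_N=s.$$

**Lemma 3.1.** *Let $x\in Y$ and $0<\delta\le1$. Let $\bar x\in M_1$ be near $x^*$, with $v_i(\bar x)=O(\delta^{1/a_i})$ for $i<N$ and $\bar x_N-x_N=O(\delta^{1/a_N})$. Then*
$$\varphi(\bar x)-\varphi(x)=O(\delta),\qquad\nabla\varphi(\bar x)=O(\delta^{1/2}).$$

*Proof.* In the coordinates $(v_1,\dots,v_{N-1},x_N)$, join $x$ to $\bar x$ by consecutive segments $\Gamma_N,\dots,\Gamma_1$, where $\Gamma_i$ changes only block $i$. Then $\Gamma_i\subset M_i$, and its length is $O(\delta^{1/a_i})$. We claim that
$$u=O\big(\delta^{1-(j-1)/a_i}\big)\ \text{ on }\Gamma_i\qquad(u\in\mathcal I_j,\ 2\le j\le i+1).$$
We use downward induction on $i$ and, for each $i$, downward induction on $j$.

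At the initial point of $\Gamma_i$ the estimate holds. For $i=N$ this is because $u(x)=0$, and for $i<N$ it follows from the estimate on $\Gamma_{i+1}$. It remains to bound the variation of $u$ along $\Gamma_i$.

If $j=i+1$, then $u$ is Lipschitz for $i<N$ and Hölder with exponent $s-N$ for $i=N$. This gives the required bound. If $j\le i$, then $\Gamma_i\subset M_j$, so $u=u^\circ$ on $\Gamma_i$. By (3.3) and induction, the variation is $O(\delta^{1/a_i}\delta^{1-j/a_i})$. The claim follows.

Taking $j=2$ gives $\nabla\varphi=O(\delta^{1-1/a_i})$ on $\Gamma_i$. The case $i=1$ is the second assertion, and integration along the segments gives the first. □

The next lemma is where optimality is used.

**Lemma 3.2.** *After replacing $\varphi$ by $-\varphi$ if necessary,*
$$\varphi(\bar x+\lambda w)\le\varphi(x'),\qquad\lambda=|f(\bar x)-f(x')|, \tag{3.4}$$
*for all $x',\bar x\in Y$. If $f$ is of class $C^1$, then $\bar x$ may be any point of $M_1$ near $x^*$. Moreover:*

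*(i) $\varphi(x)-\varphi(x')=O(|f(x)-f(x')|^2)$ for $x,x'\in Y$.*

*(ii) $\dim M_N\le k-1$.*

*(iii) If $f$ is of class $C^s$, then $q_{N-1}\le p-1$.*

*Proof.* Decrease $\lambda_0$ so that $x^*+[0,\lambda_0]w\subset B$ and so that, by (3.2), $f(\bar x+\lambda'w)\le f(\bar x)-\lambda'\mathbf 1$ for $0\le\lambda'\le\lambda_0$ and all the points $\bar x$ considered.

By (3.1), we may choose the sign so that $\varphi(x^*+\lambda_0w)<\varphi(x^*)$. For $\bar x,x'$ near $x^*$ we then have $\lambda<\lambda_0$ and $\varphi(\bar x+\lambda_0w)<\varphi(x')$. For $\lambda<\lambda'\le\lambda_0$ we have $f(\bar x+\lambda'w)<f(x')$, and hence $\varphi(\bar x+\lambda'w)\ne\varphi(x')$. Continuity gives (3.4).

Part (i) follows by taking $\bar x=x$, using $\nabla\varphi(x)=0$, and interchanging $x$ and $x'$.

If $\dim M_N=k$, then $M_N$ is open in $E$. Lemma 3.1 gives $\varphi(x+\lambda w)-\varphi(x)=O(\lambda^s)$, so (i) holds with exponent $s$.

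If $q_{N-1}=p$, then $f|_{M_{N-1}}$ is a submersion. There is $\bar x\in M_{N-1}$ with $f(\bar x)=f(x')$ and $\bar x-x=O(|f(x)-f(x')|)$. Since $v_i(\bar x)=0$ for $i<N-1$, Lemma 3.1 and (3.4) give (i) with exponent $N$.

Both exponents are at least $p$. In either case, Proposition 2.2(ii), applied to the function $f(x)\mapsto\varphi(x)$, contradicts the fact that $Y$ is large. □

### Coordinates Adapted to the Objectives

Suppose now that $f$ is of class $C^s$. We choose the blocks in the form $x_i=(t_i,z_i)$, where $t_{\ge j}$ consists of $q_j$ components of $f$.

This can be done by downward induction. Choose $t_j$ so that the differentials of $t_{\ge j}$ form a basis of the span of the differentials of the objectives on $T_{x^*}M_j$. The differentials of $(t_j,x_{>j})$ are then independent on that space. Indeed, restricting a linear relation to $T_{x^*}M_{j+1}$ shows that it does not involve $z_{>j}$. Complete them by suitable functions $z_j$.

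Write $\psi_i=(\pi_i,\omega_i)$ according to this splitting, and let $\pi_0(x_{\ge1})$ consist of the remaining components of $f$. Since $f|_{M_{i+1}}$ has rank $q_{i+1}$ on $Y$,
$$\text{the entries of }\partial\pi_i/\partial z_{>i}\text{ belong to }\mathcal I_{i+2}\qquad(0\le i<N). \tag{3.5}$$

**Lemma 3.3.** *Let $x^0\in Y$ and let $\rho>0$ be small. Put $\beta_i=\rho^{s-i}$ for $0\le i<N$, and $\beta_N=\rho$. There are polynomials $\hat\pi_i$ such that the functions*
$$\tilde t_i=t_i-\hat\pi_i(t_{>i})\quad(1\le i<N),\qquad\tilde t_N=t_N-t_N(x^0)$$
*have the following properties.*

*(i) $\tilde t_i=O(\beta_i)$ on $Y\cap B(x^0,\rho)$.*

*(ii) Let $1\ge\varepsilon_1\ge\dots\ge\varepsilon_N>0$ and $\rho^{2s}\le\delta\le1$ satisfy*
$$(\varepsilon_i\beta_i)^{a_i}\le\delta\qquad(1\le i\le N). \tag{3.6}$$
*If $x,x'\in Y\cap B(x^0,\rho)$ and $|\tilde t_i(x)-\tilde t_i(x')|\le\varepsilon_i\beta_i$ for all $i$, then $\varphi(x)-\varphi(x')=O(\delta)$.*

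*Proof.* Put $v_N=x_N-x^0_N$. By a *tube* we mean a set $\{|v_i|\le K\beta_i,\ 1\le i\le N\}$, where $K$ is a constant on which later constants may depend. A tube is convex in the coordinates $v$ and has diameter $O(\rho)$. The set $Y\cap B(x^0,\rho)$ lies in a tube.

*Step 1. Each $u\in\mathcal I_j$ is $O(\rho^{s-j+1})$ on a tube.*

For $j=N+1$ this is Hölder continuity. If it holds for $j+1$, then (3.3) and integration from $x^0$ give $u^\circ=O(\rho^{s-j+1})$. In addition, $u-u^\circ=O(\sum_{i<j}|v_i|)=O(\rho^{s-j+1})$.

*Step 2. Polynomial coordinates.*

Let $\hat\omega_i$ be the Taylor polynomial of $\omega_i$ at $x^0$ of degree $N-i$. Put
$$\zeta_i=z_i-\hat\omega_i(x_{>i})\quad(1\le i<N),\qquad\zeta_N=z_N-z_N(x^0).$$
Then $(t,\zeta)$ is a coordinate system, and $x_{>i}$ is a polynomial function of $(t_{>i},\zeta_{>i})$.

For $0\le i<N$, express $\pi_i$ in these coordinates and set $\zeta=0$. Let $\hat\pi_i(t_{>i})$ be the Taylor polynomial of degree $N-i$ of the resulting function at $t(x^0)$. This defines $\tilde t$. Put $\eta_i=(\tilde t_i,\zeta_i)$. The map $x\mapsto\eta$ and its inverse are triangular polynomial maps, with degrees and coefficients bounded independently of $x^0$.

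We prove, for $i=N-1,\dots,0$, that the conditions
$$(\mathrm A_i)\ \ v_l=O(\beta_l)\text{ for all }l>i,\qquad(\mathrm B_i)\ \ \eta_l=O(\beta_l)\text{ for all }l>i$$
are equivalent and imply
$$\pi_i-\hat\pi_i=O(\beta_i). \tag{3.7}$$
The equivalence holds for $i=N-1$, since $v_N=\eta_N$.

Assume the equivalence for $i$, and let $(t,\zeta)$ satisfy $(\mathrm B_i)$. Every point $(t,\lambda\zeta)$, $0\le\lambda\le1$, satisfies $(\mathrm B_i)$ and hence $(\mathrm A_i)$. Its blocks $x_{>i}$ are therefore those of a point in a tube. By (3.5) and Step 1, $\partial\pi_i/\partial z_{>i}=O(\rho^{s-i-1})$ there.

Along this path $t$ is constant and $z_{>i}$ moves with speed $O(\rho)$. Thus $\pi_i(t,\zeta)-\pi_i(t,0)=O(\beta_i)$, and Taylor's formula gives (3.7). For $i\ge1$ it also gives $\omega_i-\hat\omega_i=O(\beta_i)$. Hence
$$R_i:=v_i-\eta_i=(\hat\pi_i-\pi_i,\ \hat\omega_i-\omega_i)=O(\beta_i),$$
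which yields the equivalence for $i-1$. This completes the induction and proves (i).

*Step 3. On a box $\{|\eta_l|\le K\beta_l,\ 1\le l\le N\}$ we have*
$$\partial R_i/\partial\eta_l=O(\beta_i/\beta_l)\qquad(1\le i<l\le N). \tag{3.8}$$

The function $R_i$ depends only on $\eta_{>i}$ and is uniformly bounded in $C^{s-i}$. On the box, it differs from its Taylor polynomial at $0$ of degree $N-i$ by $O(\beta_i)$, and their gradients differ by $O(\beta_i/\rho)$.

By Step 2, that polynomial is $O(\beta_i)$ on the box. Rescale the box to unit size and use the equivalence of norms on polynomials of bounded degree. The derivative of the polynomial with respect to $\eta_l$ is then $O(\beta_i/\beta_l)$. Since $\beta_l\le\rho$, (3.8) follows.

*Step 4. Proof of (ii).*

Define $\bar x$ by $\tilde t(\bar x)=\tilde t(x')$ and $\zeta(\bar x)=\zeta(x)$. Since $v_i(x)=0$ for $i<N$, (3.8) gives
$$v_i(\bar x)=O\Big(\varepsilon_i\beta_i+\sum_{l>i}\varepsilon_l\beta_i\Big)=O(\varepsilon_i\beta_i).$$
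Also $|\bar x_N-x_N|\le\varepsilon_N\beta_N$. By (3.6) and Lemma 3.1,
$$\varphi(\bar x)=\varphi(x)+O(\delta),\qquad\nabla\varphi(\bar x)=O(\delta^{1/2}).$$
Moreover $t(\bar x)=t(x')$. By (3.7) with $i=0$, the remaining components of $f$ at $\bar x$ and $x'$ differ by $O(\rho^s)$. Thus (3.4) applies with $\lambda=O(\delta^{1/2})$, and
$$\varphi(x')\ge\varphi(\bar x+\lambda w)\ge\varphi(x)-O(\delta).$$
Interchanging $x$ and $x'$ completes the proof. □

**Theorem 3.4.** *Assume (2.1), and let $f,g,h$ be of class $C^s$. Suppose that one of the following holds:*

*(a) $s>s_1$.*

*(b) $2s>k+p-1$.*

*(c) $k\ge7p-6$ and $s>s_0$.*

*Then, for almost every $y$, every local weak minimum of $(\mathrm{MP}_y)$ is a Kuhn-Tucker point.*

*Proof.* Decreasing $s$, we may suppose that it is not an integer. In all three cases $s>s_0$. If $\mathcal E$ is not null, Proposition 2.4 therefore provides a reduced problem to which the three lemmas apply.

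The set $Y$ is covered by $O(\rho^{-\dim M_N})$ balls of radius $\rho$ centered in $Y$. For any parameters allowed in Lemma 3.3(ii), the outer measure of $\varphi(Y)$ is consequently
$$O\Big(\delta\,\rho^{-\dim M_N}\prod_{i=1}^N\varepsilon_i^{-\dim t_i}\Big). \tag{3.9}$$

(a) Take $\delta=\rho^{2s-2}$, $\varepsilon_i=1$ for $i\le N-2$, and $\varepsilon_{N-1}=\varepsilon_N=\rho^{1-2/s}$. Condition (3.6) is an equality for $i=N$. For the other indexes it follows from
$$(i+1)(s-i)-(2s-2)=(i-1)(s-i-2)\ge0\qquad(i\le N-2),$$
$$N\Big(s-N+2-\frac2s\Big)-(2s-2)=(N-2)(s-N)+2-\frac{2N}s\ge0.$$
By Lemma 3.2(ii) and (iii), the exponent of $\rho$ in (3.9) is at least
$$2s-2-(k-1)-(p-1)\Big(1-\frac2s\Big)=\frac{2s^2-(k+p)s+2(p-1)}s.$$
This is positive because $s>s_1$. Letting $\rho\to0$ contradicts the fact that $Y$ is large.

(b) Take $\delta=\rho^{2s}$ and $\varepsilon_i=\rho$ for all $i$. Again (3.6) is an equality for $i=N$, and for $i<N$ it follows from
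$$(i+1)(s-i+1)-2s=(i-1)(s-i-1)\ge0.$$
Since $Y$ is large, (3.9) forces
$$2s\le\dim M_N+q_1\le(k-1)+p, \tag{3.10}$$
which contradicts (b).

(c) Since $2s>k+p-2$, (3.10) forces $\dim M_N=k-1$ and $q_1=p$. The codimension of $M_N$ in $M_1$ is at most one, so $q_N\ge p-1$. By Lemma 3.2(iii), equality holds.

Thus $\tau=t_N\in\mathbb R^{p-1}$ and $z=z_N\in\mathbb R^{k-p}$ are coordinates on $M_N$, and $t_1,\dots,t_{N-1}$ have together just one component. Lemma 3.3, with the parameters used in (b), gives the following property.

(P) If $\tau$ is confined to a cube of side $\rho^2$ and $z$ to a cube of side $\rho$, the corresponding values of $\varphi$ on $Y$ lie in $O(1/\rho)$ intervals of length $\rho^{2s}$.

Let $Z$ be the closure of $\{(f(x),z(x),\varphi(x)):x\in Y\}$. Property (P) and Lemma 3.2(i) extend to the compact set $Z$. Its projection on the last coordinate has positive measure. Choose $b$ uniformly at random in that projection, and use a Borel selection to obtain a random point $(t,z,b)\in Z$. Recall that $\tau$ is a subvector of $t$.

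Write $[\,\cdot\,]_\ell$ for the cell of the grid of mesh $2^{-\ell}$ containing a vector, and $H$ for Shannon entropy in base $2$. Put
$$e(\ell)=H\big([z]_\ell\ \big|\ [b]_{2s\ell}\big)\ge0,\qquad\ell'=2\ell/s.$$
Since $b$ has bounded density, $H([b]_{2s\ell})\ge2s\ell-O(1)$. The chain rule and (P) give
$$2s\ell+e(\ell)\le H\big([\tau]_{2\ell},[z]_\ell\big)+\ell+O(1).$$
By Lemma 3.2(i), $[t]_{2\ell}$ determines $[b]_{4\ell}=[b]_{2s\ell'}$ up to a bounded number of possibilities. Therefore
$$\begin{aligned}
H\big([\tau]_{2\ell},[z]_\ell\big)&\le H\big([t]_{2\ell}\big)+H\big([z]_{\ell'}\,\big|\,[t]_{2\ell}\big)+H\big([z]_\ell\,\big|\,[z]_{\ell'}\big)\\
&\le2p\ell+e(\ell')+(k-p)(\ell-\ell')+O(1).
\end{aligned}$$
Combining these estimates, we obtain
$$e(\ell)\le e(2\ell/s)-\Delta(s)\,\ell+O(1),\qquad\Delta(s)=2s-(k+p+1)+\frac{2(k-p)}s.$$
The inequality $\Delta(s_0)\ge0$ is equivalent to $k\ge7p-6$. Also, $\Delta$ is strictly increasing on $[s_0,\infty)$, because $s_0^2>k-p$. Hence $\Delta(s)>0$, and $e((s/2)^j)\to-\infty$ as $j\to\infty$. This contradicts $e\ge0$. □

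For nonsmooth objectives the first two lemmas suffice.

**Theorem 3.5.** *Assume (2.1). Let $f$ be Hadamard differentiable everywhere with convex derivatives, and let $g,h$ be of class $C^s$ with $s>k-1$. Then $\mathcal E$ is null.*

*Proof.* Suppose otherwise, take $s$ nonintegral, and apply Proposition 2.4. Lemma 3.1 gives $\varphi(x)-\varphi(x')=O(|x-x'|^s)$ on $Y$. By Lemma 3.2(ii), $Y$ lies in a $C^1$ manifold of dimension at most $k-1<s$. Hence $\varphi(Y)$ is null, a contradiction. □

## 4. Failure of the Kuhn-Tucker Conditions and the Critical Orders

Let $d\ge1$ and $0<\rho<1/10$, and take an alphabet with at most $(10\rho)^{-d}$ letters. Choose points $e_a\in[0,\frac12]^d$, one for each letter, at mutual distances at least $5\rho$ in the maximum norm. For a finite or infinite word $\alpha=a_1a_2\dots$, put $z_\alpha=\sum_i\rho^{i-1}e_{a_i}$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. For a word $\alpha$ of length $j\ge1$, let $\chi_\alpha(z)=\chi((z-z_\alpha)/\rho^j)$, and let $\alpha^-$ be $\alpha$ without its last letter. The supports belonging to distinct words of equal length are disjoint. For $j\geq2$, we have $\chi_{\alpha^-}=1$ near the support of $\chi_\alpha$.

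By *gluing* smooth functions $P_\alpha$ we mean forming
$$P_\emptyset+\sum_{\alpha\ne\emptyset}\chi_\alpha\,(P_\alpha-P_{\alpha^-}).$$
Suppose that, for each $i\ge0$, the derivatives of order $i$ of $P_\alpha-P_{\alpha^-}$ are $O(\rho^{j(\kappa-i)})$ on the support of $\chi_\alpha$, where $\kappa>1$. The terms with words of length $j$ then have a sum of $C^s$ norm $O(\rho^{j(\kappa-s)})$. So the glued function is of class $C^s$ for all $s<\kappa$.

At $z_{\mathbf a}$, where $\mathbf a$ is an infinite word, its value and gradient are the limits of those of $P_\alpha$ along the initial words $\alpha$ of $\mathbf a$. At any other point its value is a convex combination of those of $P_\alpha$ and $P_{\alpha^-}$, for a word $\alpha$ depending only on the point.

Now let each letter $a$ carry a digit $\bar a\in\{0,\dots,A-1\}$, where $A\ge2$ and all digits occur. Let $\sigma>1$ and $\theta=\rho^\sigma$, and assume $A\theta\le1/2$. For infinite words put
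$$U(\mathbf a)=\sum_j\bar a_j\theta^j,\qquad V(\mathbf a)=\sum_j\bar a_j\theta^{2j}.$$
The values of $V$ form a self-similar set of dimension $\log A/\log\theta^{-2}$.

If two digit sequences first differ in place $j$, the differences $U-U'$ and $V-V'$ have the same sign. Their absolute values lie in $[\theta^j/2,A\theta^j]$ and $[\theta^{2j}/2,A\theta^{2j}]$, respectively. With $\Lambda=4A^2$, it follows that
$$\Lambda^{-1}(U-U')^2\le|V-V'|\le\Lambda(U-U')^2. \tag{4.1}$$

**Lemma 4.1.** *(i) There are functions $\Psi,\Phi$ on $\mathbb R^d$, of class $C^s$ for all $s<\sigma$ and all $s<2\sigma$ respectively, such that $\Psi(z_{\mathbf a})=U(\mathbf a)$, $\Phi(z_{\mathbf a})=V(\mathbf a)$, $\nabla\Phi(z_{\mathbf a})=0$ and*
$$\Phi(z)-V(\mathbf a)\le\Lambda\big(\max\{\Psi(z)-U(\mathbf a),0\}\big)^2$$
*for all $z$ and $\mathbf a$. The inequality is strict if $\Psi(z)<U(\mathbf a)$.*

*(ii) There is a function $\Theta$ on $\mathbb R\times\mathbb R^d$, of class $C^s$ for all $s<\sigma+1$, with value $V(\mathbf a)$ and zero gradient at each point $(U(\mathbf a),z_{\mathbf a})$, such that*
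$$\Theta(u,z)\le V(\mathbf a)-\frac{(U(\mathbf a)-u)^2}{2\Lambda}\qquad\text{whenever }u<U(\mathbf a).$$

*Proof.* (i) To obtain $\Psi$, glue the constants $\max U$, where the maximum is over the infinite extensions of $\alpha$. To obtain $\Phi$, glue the constants $\min V$. For every $z$ there is then a word $\mathbf a'$ with $\Psi(z)\ge U(\mathbf a')$ and $\Phi(z)\le V(\mathbf a')$. The assertions follow from (4.1) and the equality of signs.

(ii) For an infinite word put $P_{\mathbf a}(u)=V(\mathbf a)-\Lambda(u-U(\mathbf a))^2$. For a finite word, define $U(\alpha)$ and $P_\alpha$ by appending zero digits.

Glue the $P_\alpha$ in $\mathbb R^{1+d}$, using cutoffs of size $\rho^j$ centered at $(U(\alpha),z_\alpha)$. These are nested as before, because $A\theta^{j+1}\le\rho^j/2$. The difference $P_\alpha-P_{\alpha^-}$ is affine, has slope $O(\theta^j)$, and is $O(\theta^j\rho^j)$ on the support of its cutoff. Thus we may take $\kappa=\sigma+1$, which gives the smoothness, the values and the gradients.

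It suffices to prove the inequality for each parabola $V'-\Lambda(u-U')^2$. Let $u<U=U(\mathbf a)$ and $V=V(\mathbf a)$. If $U'\ge U$, then (4.1) bounds the parabola by
$$V+\Lambda(U'-U)^2-\Lambda(U'-u)^2\le V-\Lambda(U-u)^2.$$
If $U'<U$, the parabola is at most
$$V-\Lambda^{-1}\big[(U-U')^2+(u-U')^2\big]\le V-(U-u)^2/(2\Lambda).\qquad□$$

A letter may carry several independent digits. Given numbers $\sigma_i>1$ and $0<d_i<\sigma_i$ with $\sum d_i<d$, take the product of alphabets of sizes $A_i=\lfloor\rho^{-d_i}\rfloor$, and put $\theta_i=\rho^{\sigma_i}$. For small $\rho$, all the requirements above hold. As $\rho\to0$, the dimension of the $i$-th set of values tends to
$$d_i/(2\sigma_i). \tag{4.2}$$

We also need Whitney's function in its usual form. Let $q<s'$ and $2\le s<s'$. Work in $\mathbb R^q$ with $\lfloor(10\rho)^{-q}\rfloor$ digits, and glue the constants $\sum_{i\le j}\bar a_i\rho^{s'i}$. This gives a compactly supported $C^s$ function $W$ and a compact set $S$ of critical points, such that the dimension of $W(S)$ tends to $q/s'$ as $\rho\to0$. For $\tau^0\in S$,
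$$W(\tau)-W(\tau^0)\le C|\tau-\tau^0|^2. \tag{4.3}$$

**Theorem 4.2.** *Assume (2.1). In each of the following cases there are $g,h$ of class $C^s$, and $f$ as stated, such that $\mathcal E$ contains a compact set of positive measure:*

*(a) $k\le3p-3$ and $1\le s<s_1$, with $f$ linear.*

*(b) $1\le s<s_0$, with $f$ of class $C^s$.*

*(c) $2\le s<k-1$, with $f$ of class $C^{s/2}$.*

*Proof.* We may suppose that $s$ is close to the stated upper bound, and we fix $s'$ between $s$ and that bound. We construct $f$ and $\varphi\in C^s$ on $\mathbb R^k$, whose first coordinate is called $u$, and a compact set $X$. They will have the properties that $\partial f_i/\partial u=1$ for all $i$, that $\nabla\varphi=0$ on $X$, that $\varphi(X)$ has positive measure, and that
$$x\in X,\ \ f(x')<f(x)\ \Rightarrow\ \varphi(x')<\varphi(x). \tag{4.4}$$
Increments from $x$ to $x'$ are denoted by $\Delta$.

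(a) Use variables $(u,\tau,z)\in\mathbb R\times\mathbb R^q\times\mathbb R^d$, with $q=p-1$ and $d=k-p$. Take $\Theta$ with $\sigma=s'-1$, and put
$$\varphi=c_0W(\tau)+c_1\Theta(u,z),\qquad X=\{(U(\mathbf a),\tau,z_{\mathbf a}):\ \tau\in S,\ \mathbf a\text{ an infinite word}\},$$
$$f=\Big(u+K\tau_1,\ \dots,\ u+K\tau_q,\ u-K\sum_i\tau_i\Big).$$
By (4.2), the sum of the dimensions of the two sets of values can be made arbitrarily close to
$$\frac{p-1}{s'}+\min\Big\{\frac12,\frac{k-p}{2s'-2}\Big\}.$$
Since $k\le3p-3$, the left side of (2.2) is at least $1$ at $s=k-p+1$. Hence $(k-p)/(2s_1-2)\le1/2$, and the displayed number exceeds $1$. By Proposition 2.2(iii), we can choose $c_0,c_1>0$ so that $\varphi(X)$ has positive measure.

If $\Delta f<0$, adding the components gives $\Delta u<0$, and then $|\Delta\tau_i|\le q|\Delta u|/K$. For large $K$, (4.4) follows from (4.3) and Lemma 4.1(ii).

(b) Since $s_0<s_1$, part (a) lets us assume $k\ge3p-2$. Then $s_0\le k-p$, and we may suppose that $0<k-p+2-s'<s'$.

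Take $q=p-2$ and $d=k-p+1$, and use two digits. The first defines $\Theta$, with $\sigma_1=s'-1$ and $d_1$ slightly below $s'-1$. The second defines $\Psi$ and $\Phi$, with $\sigma_2=s'$ and $d_2$ slightly below $k-p+2-s'$.

In the formulas of (a), add $c_2\Phi(z)$ to $\varphi$ and append the objective $u+K\Psi(z)$. The sum of the three dimensions can be made arbitrarily close to
$$\frac{p-2}{s'}+\frac12+\frac{k-p+2-s'}{2s'}=\frac{s_0}{s'}>1,$$
so the positive weights can be chosen as before. If $\Delta f<0$, we have in addition $\Delta\Psi<|\Delta u|/K$. Lemma 4.1(i) gives $\Delta\Phi\le\Lambda(\Delta u)^2/K^2$, and (4.4) again holds for large $K$.

(c) Use variables $(u,z)\in\mathbb R\times\mathbb R^{k-1}$ and three digits, with $\sigma_i=s'/2$ and $d_i$ slightly below $(k-1)/3$. Put
$$\varphi=-u^2+\sum_{i=1}^3c_i\Phi_i(z),\qquad f_i=u+K\Psi_i(z)\quad(i=1,2,3),$$
let $f_i=f_3$ for $i>3$, and let $X$ consist of the points $(0,z_{\mathbf a})$. The sum of the dimensions can be made arbitrarily close to $(k-1)/s'>1$, and we choose the $c_i>0$ as before.

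If $\Delta f<0$, then $\Delta\Psi_i<-\Delta u/K$. For large $K$, Lemma 4.1(i) gives $\Delta\varphi<0$; its strict form is used when $\Delta u=0$.

It remains to pass to $(\mathrm{MP}_y)$. Put $r'=\max\{r,1\}-1$. Choose affine coordinates in which the affine hull of $Q$ is $\mathbb R^k\times\mathbb R^{r'}$ and $X\times[0,1]^{r'}\subset\operatorname{ri}Q$. Extend $f$ and $\varphi$ so that they do not depend on the additional variables.

If $r\ge1$, let $h$ consist of $\varphi$ and the last $r'$ coordinates of the affine hull. If $r=0$, let $g_1=-\varphi$. Let all unused $g_j$ be zero, with right-hand sides in $[1,2]$.

By (4.4), each point of $X\times[0,1]^{r'}$ is a weak minimum for the corresponding right-hand sides, and these form a compact set of positive measure. At such a point, the direction of $u$ is orthogonal to all constraint gradients and to $T(Q,x)^*$, whereas $\partial f_i/\partial u=1$. So the point is not a Kuhn-Tucker point. □

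Theorems 3.4, 3.5 and 4.2 together give the main result.

**Theorem 4.3.** *Let $Q$ be a convex polyhedron, let $m+r\ge1$ and $k=\dim Q-\max\{r,1\}+1$, and let $3\le p\le k-2$. Then:*

*(i) $(k+p)/2-1\le s^*\le(k+p-1)/2$.*

*(ii) If $k\ge7p-6$, then $s^*=(k+p)/2-1$.*

*(iii) If $k\le3p-3$, then $s^*=\frac14\big(k+p+\sqrt{(k+p)^2-16(p-1)}\big)$. The value is the same if only linear objectives are allowed.*

*(iv) If all Hadamard differentiable objectives with convex derivatives are allowed, the critical order for $g$ and $h$ is $k-1$. The value is the same for the class of $C^1$ objectives.*

**Remark 4.4.** Let $s^*<s<k-1$. For the constraints in Theorem 4.2(c), every constraint qualification that is sufficient for $C^1$ objectives fails at some feasible point, for a set of right-hand sides of positive measure. This includes the sufficient conditions in [6, Proposition 3.4]. Nevertheless, for each fixed $C^s$ objective, all local weak minima under these same constraints are Kuhn-Tucker points for almost every right-hand side.

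The Fritz John rule of [6, Theorem 3.2] holds for every convex set constraint. The next example shows that, in Theorem 3.4, polyhedrality cannot be replaced by convexity at any order of smoothness.

**Example 4.5.** Take $f$, $\varphi$ and $X$ from the proof of Theorem 4.2(a), with $k=5$, $p=3$ and $s=2$. Let $D\subset\mathbb R^5$ be a closed ball containing $X$ in its interior, and choose $C$ so that $C|x|^2-\varphi(x)$ is convex on $D$. Put
$$Q=\{(x,v)\in D\times\mathbb R:\ v\ge C|x|^2-\varphi(x)\},\qquad h(x,v)=C|x|^2-v.$$
The set $Q$ is closed and convex, $f$ is linear and $h$ is quadratic. The feasible set for $h=y$ projects onto $\{x\in D:\varphi(x)\ge y\}$.

By (4.4), for $x\in X$ the point $(x,C|x|^2-\varphi(x))$ is a weak minimum for $y=\varphi(x)$. The normal cone to $Q$ there is generated by $(2Cx,-1)=\nabla h$. The Kuhn-Tucker conditions would therefore give $\sum\lambda_i\nabla f_i=0$, which is impossible. Thus they fail for every $y$ in the set $\varphi(X)$, which has positive measure.

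**Remark 4.6.** For $3p-3<k<7p-6$, Theorem 4.3 determines $s^*$ only to within $1/2$. We have also not decided what happens when the order of smoothness equals the critical order.

## References

[1] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford, Sard theorems for Lipschitz functions and applications in optimization, *Israel J. Math.*, **212** (2016), 757-790.

[2] S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.*, **117** (1993), 279-283.

[3] J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semialgebraic programming, *SIAM J. Optim.*, **28** (2018), 1867-1891; arXiv:1705.08219.

[4] F.H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.*, **1** (1976), 165-174.

[5] K. Fan, I. Glicksberg, A.J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.*, **8** (1957), 617-622.

[6] G. Giorgi, B. Jiménez, V. Novo, Minimum principle-type optimality conditions for Pareto problems, *Int. J. Pure Appl. Math.*, **10**, No. 1 (2004), 49-66.

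[7] N. Hamada, K. Hayano, H. Teramoto, Constraint qualification for generic parameter families of constraints in optimization, arXiv:2510.02381 (2025).

[8] M. Hochman, P. Shmerkin, Local entropy averages and projections of fractal measures, *Ann. of Math.*, **175** (2012), 1001-1059.

[9] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge (1995).

[10] C.G. Moreira, Hausdorff measures and the Morse-Sard theorem, *Publ. Mat.*, **45** (2001), 149-162.

[11] A.P. Morse, The behavior of a function on its critical set, *Ann. of Math.*, **40** (1939), 62-70.

[12] J.E. Spingarn, R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.*, **4** (1979), 425-430.

[13] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton (1970).

[14] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514-517.

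[15] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495-515.
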